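# Doubling batches for parallel submodular maximization in matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekuri and Quanrud showed that monotone submodular maximization over a matroid admits a $(1/2-\varepsilon)$-approximation in $O(\log^2 n/\varepsilon^2)$ expected rounds of value and span queries, and a fractional $(1-1/\mathrm e-\varepsilon)$-approximation in $O(\log^2 n/\varepsilon^3)$ expected rounds. We give a short, self-contained proof of this theorem. Our algorithm shuffles the ground set, reads it in batches of size $1,2,4,\dots$, and keeps the elements whose marginal value beats a price set by the matroid. A symmetry argument shows that batching costs a factor of two, in a term that affects only the speed of convergence. The proof also improves both bounds to $O(\log n/\varepsilon^2)$ rounds in the worst case.

## 1 Introduction

Maximizing a monotone submodular function over the independent sets of a matroid is a basic problem in combinatorial optimization. (Appendix A collects the definitions.) The greedy algorithm finds half of the optimum value [FNW78]. Optimizing the multilinear extension and then rounding raises the ratio to $1-1/\mathrm e$ [CCPV11], which is the limit for polynomially many queries [NW78].

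These algorithms make long chains of queries, each depending on the last. Balkanski and Singer [BS18] proposed to count **adaptive rounds**, where the queries of a round may depend only on the answers from earlier rounds. They showed that a constant ratio requires $\Omega(\log n/\log\log n)$ rounds, even for a cardinality constraint. Polylogarithmic upper bounds for general matroids were found independently by Chekuri and Quanrud [CQ18], by Balkanski, Rubinstein and Singer [BRS19], and by Ene, Nguyen and Vladu [ENV19].

We work in the model of [CQ18]. The input is a matroid $\mathcal M=(\mathcal N,\mathcal I)$ on $n\ge2$ elements and a submodular function $f$ with $f(\emptyset)=0$. A **value query** returns $f(S)$. A **span query** tells whether $e\in\operatorname{span}(S)$, for any $S\subseteq\mathcal N$. Both kinds count toward adaptivity. Let $\mathrm{OPT}=\max_{I\in\mathcal I}f(I)$, and let $F$ be the multilinear extension of $f$.

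**Theorem 1.** *Let $\mathcal M$ be a matroid, $f$ a monotone submodular function, and $\varepsilon\in(0,1/2]$. Each of the following can be computed by a randomized algorithm that always uses $O(\log n/\varepsilon^2)$ rounds and $\operatorname{poly}(n,1/\varepsilon)$ queries.*

1. *A set $I\in\mathcal I$ with $\mathbb E[f(I)]\ge(1/2-\varepsilon)\mathrm{OPT}$.*
2. *A convex combination $x$ of $O(1/\varepsilon)$ independent sets with $\mathbb E[F(x)]\ge(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$.*
3. *With probability at least $1-2^{-n}$, such a combination with $F(x)\ge(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$, and a number between $(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$ and $\mathrm{OPT}$.*

**Remark.** This contains the main theorem of [CQ18], which allows $O(\log^2n/\varepsilon^2)$ expected rounds for the independent set, and $O(\log^2 n/\varepsilon^3)$ expected rounds for the fractional solution and the estimate of $\mathrm{OPT}$. To our knowledge, the earlier bounds for general matroids all have two logarithmic factors. By [BS18], the dependence on $n$ in Theorem 1 is optimal up to a factor $O(\log\log n)$.

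The same argument gives the theorem of [CQ18] on nonnegative functions over a matroid (Appendix B). We do not treat their extensions to matchoids.

### 1.1 Overview of techniques

The algorithms of [CQ18, BRS19] imitate greedy, which never retracts a choice. They must therefore take elements in nearly decreasing order of marginal value, and must keep each batch nearly free of conflicts. The first requirement leads to a sequence of thresholds. The second leads to a search for the right batch size at every step.

We instead parallelize a pass of streaming local search, in which a better element may displace a worse one. A pass starts from an independent set $I$, grows it into a possibly dependent list $S$, and extracts a new independent set $I'\subseteq S$. An element joins $S$ if its marginal value is noticeably larger than its *price*, the weight of the element it would displace. This rule gives

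$$\mathrm{OPT}\le f(S)+\frac{f(I')}{1-\varepsilon}.$$

Marginal values only fall and prices only rise, so the inequality survives if elements are tested against an outdated prefix of $S$.

The only danger of outdated tests is that $f(S)$ becomes too large. With doubling batches, the element in position $t$ is tested with at least the information available at position $\lceil t/2\rceil$. In a random order, it then behaves like the element in that position. This gives

$$\mathbb E[f(S)-f(I)]\le\frac2\varepsilon\,\mathbb E[f(I')-f(I)].$$

The right side telescopes over successive passes, so its average becomes negligible, and the ratio $1/2$ follows. The same two inequalities, applied to increments of $F$, give $1-1/\mathrm e$.

### 1.2 Further discussion and related work

The simplest earlier proof we know is adaptive sequencing [BRS19]. At each threshold it repeatedly draws a random feasible sequence, cuts the sequence where an $\varepsilon$-fraction of the candidates have become useless, and filters the candidates. The analysis needs a threshold invariant, a bound on the loss below the last threshold, an exchange ordering of the optimum, and a separate parallel construction of random feasible sequences. The proof in [CQ18] uses thresholds and an exchange lemma as well, and has to estimate a maximal sampling probability at each step.

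None of these steps occurs here. The batches are fixed in advance, so the bound on rounds is immediate. The matroid enters only through the elementary Lemma 2.

Our ingredients have clear precedents.

- Using marginal values at arrival as weights, accepting an element when it beats its eviction cost by a factor, and restarting from the last solution are ideas of Chakrabarti and Kale [CK15]; see also [CGQ15]. A sequential counterpart of Theorem 3 appears in Huang, Thiery and Ward [HTW20, Lemmas 2.2–2.4].
- Prices defined by spans of level sets are used by Garg, Jordan and Svensson [GJS21].
- Doubling prefixes of a random order is a standard way to parallelize incremental algorithms [BGSS20], and a fixed sampling schedule is used for set cover in [DDŁM24]. For cardinality constraints, Chen, Dey and Kuhnle [CDK21] parallelize a streaming-type rule using data-dependent prefixes.
- The amplification in Section 4 is due to Badanidiyuru and Vondrák [BV14]. It is also used in [CQ18, BRS19], and with streaming local search in [FLNSZ21].

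Our contribution is Theorem 3(iii), which shows that the price rule tolerates doubling batches, and the resulting proof of Theorem 1.

**Organization.** Section 2 analyzes one pass, which we call a sweep. Section 3 repeats it and proves part 1 of Theorem 1. Section 4 proves part 2 with an oracle for $F$. Section 5 removes that oracle and proves part 3.

**Notation.** We write $S+e$ and $S-e$ for adding and removing an element, and $g_S(U)=g(S\cup U)-g(S)$. Thus $g_{S-e}(e)=g(S+e)-g(S-e)$, whether or not $e\in S$. We first delete the loops of $\mathcal M$, using one round. Every singleton is then independent, so $0\le f(S)\le n\,\mathrm{OPT}$ for all $S$.

## 2 Batched sweeps

In this section and the next, $g:2^{\mathcal N}\to\mathbb R$ is any submodular function with $g(\emptyset)=0$.

### 2.1 Weights and prices

A **list** is an ordered subset of $\mathcal N$. The **weight** of an element $s$ of a list $S$ is $w(s)=g_P(s)$, where $P$ is the part of $S$ before $s$. Appending to a list does not change existing weights. For $\lambda>0$, let $S^\lambda=\{s\in S:w(s)\ge\lambda\}$. Define the **weighted rank** of $S$ and the **price** of $e\in\mathcal N$ by

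$$V(S)=\int_0^\infty\operatorname{rank}(S^\lambda)\,d\lambda,\qquad \pi_S(e)=\int_0^\infty\mathbf 1[e\in\operatorname{span}(S^\lambda)]\,d\lambda .$$

The sets $S^\lambda$ shrink as $\lambda$ grows, so $S^\lambda$ spans $e$ exactly when $\lambda\le\pi_S(e)$. There are at most $n+1$ different sets $S^\lambda$. Hence one round of value queries gives all weights and marginal values $g_S(e)$, and one round of span queries then gives all prices.

**Lemma 2.** *Let $S$ be a list.*

- *(a) Appending $e\notin S$ lowers no price and increases $V$ by $\max\{0,\,g_S(e)-\pi_S(e)\}$.*
- *(b) $\sum_{e\in T}\pi_S(e)\le V(S)$ for every $T\in\mathcal I$.*
- *(c) In two rounds one can find an independent set $B(S)\subseteq S$ with $g(B(S))\ge V(S)$.*
- *(d) If $S$ is independent, then $V(S)\ge g(S)$.*

*Proof.* (a) The element $e$ joins $S^\lambda$ for $\lambda\le g_S(e)$. It raises the rank exactly when also $\lambda>\pi_S(e)$. No span shrinks.

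(b) Integrate $|T\cap\operatorname{span}(S^\lambda)|\le\operatorname{rank}(S^\lambda)$.

(c) Sort the elements of positive weight by decreasing weight. Keep each one that is not spanned by those sorted before it; these tests run in parallel. The kept set $B$ is independent and contains a base of every $S^\lambda$, so $V(S)=\sum_{s\in B}w(s)$. By submodularity, $w(s)$ is at most the marginal value of $s$ to the elements of $B$ that precede it in $S$. These marginal values sum to $g(B)$.

(d) Here $V(S)$ is the sum of the positive weights, and $g(S)$ is the sum of all weights. ∎

### 2.2 The sweep

An element $e\notin S$ **passes against** $S$ if $(1-\varepsilon)\,g_S(e)>\pi_S(e)$.

> **sweep**$(g,I)$, for $I\in\mathcal I$
>
> 1. Let $S$ list $I$ in any fixed order. Let $e_1,\dots,e_m$ be a uniformly random ordering of $\mathcal N\setminus I$.
> 2. For $b=1,2,4,\dots$ with $b\le m$:
>    - Test all $e_t$ with $b\le t<2b$ and $t\le m$ against $S$, in parallel.
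>    - Append those that passed to $S$, in order of index.
> 3. Return $(I',S)$, where $I'=B(S)$.

Each batch takes two rounds, so a sweep takes $O(\log n)$ rounds.

**Theorem 3.** *The output of* sweep$(g,I)$ *satisfies the following, where (i) and (ii) hold for every ordering.*

- *(i) $g(I')\ge g(I)$.*
- *(ii) $(1-\varepsilon)\sum_{e\in T}g_{S-e}(e)\le g(I')$ for every $T\in\mathcal I$.*
- *(iii) $\mathbb E[g(S)-g(I)]\le\frac2\varepsilon\,\mathbb E[g(I')-g(I)]$.*

*Proof.* (i) By Lemma 2(c), (a) and (d),

$$g(I')\ge V(S)\ge V(I)\ge g(I).\tag{1}$$

(ii) If $e\notin S$, then $e$ failed against some prefix $P$ of $S$, so

$$(1-\varepsilon)g_S(e)\le(1-\varepsilon)g_P(e)\le\pi_P(e)\le\pi_S(e).$$

If $e\in S$, then $g_{S-e}(e)\le w(e)\le\pi_S(e)$, because $e\in S^\lambda$ for $0<\lambda\le w(e)$. Prices are nonnegative, so $(1-\varepsilon)g_{S-e}(e)\le\pi_S(e)$ in both cases. Sum over $T$ and apply Lemma 2(b) and (1).

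(iii) For a list $P$ and $e\notin P$, let

$$u(e,P)=\begin{cases}g_P(e)&\text{if $e$ passes against $P$,}\\0&\text{otherwise.}\end{cases}$$

Then $u\ge0$. Extending $P$ cannot increase $u(e,P)$, since marginal values fall and prices rise.

Let $P_t$ be the prefix of $S$ consisting of $I$ and the appended elements among $e_1,\dots,e_t$. It is determined by $e_1,\dots,e_t$. Put $a_t=\mathbb E[u(e_t,P_{t-1})]$. For $s\le t$, the elements $e_s$ and $e_t$ have the same distribution given $e_1,\dots,e_{s-1}$. Therefore

$$\mathbb E[u(e_t,P_{s-1})]=a_s\qquad(s\le t).\tag{2}$$

Fix $t$. The algorithm tests $e_t$ against $P_{b-1}$ for some $b$ with $\lceil t/2\rceil\le b\le t$. If $e_t$ is appended, it adds at most $g_{P_{b-1}}(e_t)=u(e_t,P_{b-1})$ to $g$. Otherwise it adds nothing. Hence

$$g(P_t)-g(P_{t-1})\le u(e_t,P_{b-1})\le u(e_t,P_{\lceil t/2\rceil-1}).\tag{3}$$

If $e_t$ would pass against $P_{t-1}$, then it also passes against the prefix $P_{b-1}$ and is appended. By Lemma 2(a), it then adds more than $\varepsilon\,g_{P_{t-1}}(e_t)$ to $V$. Since $V$ never decreases, in every case

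$$V(P_t)-V(P_{t-1})\ge\varepsilon\,u(e_t,P_{t-1}).\tag{4}$$

Summing over $t$ gives

$$\mathbb E[g(S)-g(I)]\overset{(a)}\le\sum_{t=1}^m a_{\lceil t/2\rceil}\overset{(b)}\le2\sum_{t=1}^m a_t\overset{(c)}\le\frac2\varepsilon\,\mathbb E[V(S)-V(I)]\overset{(d)}\le\frac2\varepsilon\,\mathbb E[g(I')-g(I)].$$

Here (a) uses (3) and (2), (b) holds because each $a_s\ge0$ occurs at most twice, (c) uses (4), and (d) uses (1). ∎

## 3 Iteration by sweeps

We now run $k$ sweeps in a row with fresh randomness. Let $I_0=\emptyset$ and $(I_j,S_j)=\text{sweep}(g,I_{j-1})$ for $j=1,\dots,k$. This takes $O(k\log n)$ rounds.

**Lemma 4.** *Let $G\in\mathbb R$ and $\ell>0$ satisfy*

$$G\le g(S)+\ell\,\max_{T\in\mathcal I}\sum_{e\in T}g_{S-e}(e)\qquad\text{for all }S\subseteq\mathcal N.\tag{5}$$

*Then $G\le c\,\mathbb E[g(I_k)]$, where $c=1+\dfrac{\ell}{1-\varepsilon}+\dfrac2{\varepsilon k}$.*

*Proof.* Let $v_j=\mathbb E[g(I_j)]$. By Theorem 3(i), $0=v_0\le v_1\le\dots\le v_k$. Apply (5) to $S_j$, and use Theorem 3(ii) and (iii) conditionally on $I_{j-1}$:

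$$G\le\mathbb E[g(S_j)]+\frac{\ell\,v_j}{1-\varepsilon}\le v_k+\frac2\varepsilon(v_j-v_{j-1})+\frac{\ell\,v_k}{1-\varepsilon}.$$

Average over $j=1,\dots,k$. ∎

*Proof of Theorem 1, part 1.* Let $O$ be an optimal independent set. By monotonicity and submodularity, every set $Y$ satisfies

$$\mathrm{OPT}\le f(Y\cup O)\le f(Y)+\sum_{e\in O}f_{Y-e}(e).\tag{6}$$

So (5) holds with $g=f$, $G=\mathrm{OPT}$ and $\ell=1$. For $k=\lceil2/\varepsilon^2\rceil$ we have $c\le2+3\varepsilon$. Hence $\mathbb E[f(I_k)]\ge\mathrm{OPT}/(2+3\varepsilon)\ge(1/2-\varepsilon)\mathrm{OPT}$. ∎

## 4 Multilinear amplification

Decreasing $\varepsilon$ by at most half, we may assume that $\ell=1/\varepsilon\ge2$ is an integer.

> **amplify**$(f)$
>
> 1. Let $x_0=0$.
> 2. For $i=1,\dots,\ell$:
>    - Define $g(S)=F(x_{i-1}+\mathbf 1_S/\ell)-F(x_{i-1})$.
>    - Run $k=2\ell$ sweeps on $g$, starting from $\emptyset$, and let $A_i$ be the last independent set.
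>    - Let $x_i=x_{i-1}+\mathbf 1_{A_i}/\ell$.
> 3. Return $x_\ell$.

The output is the average of $\ell$ independent sets. There are $2\ell^2$ sweeps, for a total of $O(\log n/\varepsilon^2)$ rounds.

*Proof of Theorem 1, part 2, given an oracle for $F$.* Condition on $x=x_{i-1}$, whose coordinates are at most $1-1/\ell$. Draw $\theta\in[0,1]^{\mathcal N}$ uniformly, and let $R=\{e:\theta_e<x_e\}$ and $Z=\{e:\theta_e<x_e+1/\ell\}$. The set $Y=R\cup(S\cap Z)$ contains elements independently with probabilities $x+\mathbf 1_S/\ell$. Thus

$$g(S)=\mathbb E[f_R(S\cap Z)],\tag{7}$$

which shows that $g$ is submodular with $g(\emptyset)=0$.

Since $F$ is affine in each coordinate, $\ell\,g_{S-e}(e)=\mathbb E[f_{Y-e}(e)]$. Taking expectations in (6) therefore gives

$$\mathrm{OPT}-F(x)\le g(S)+\ell\sum_{e\in O}g_{S-e}(e).$$

So Lemma 4 applies with $G=\mathrm{OPT}-F(x)$ and $c=2+\ell^2/(\ell-1)\le\ell+4$. Removing the conditioning, we get

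$$\mathrm{OPT}-\mathbb E[F(x_{i-1})]\le c\,\mathbb E[F(x_i)-F(x_{i-1})].\tag{8}$$

Equivalently, $\mathrm{OPT}-\mathbb E[F(x_i)]\le(1-1/c)(\mathrm{OPT}-\mathbb E[F(x_{i-1})])$. Hence

$$\mathrm{OPT}-\mathbb E[F(x_\ell)]\le \mathrm e^{-\ell/(\ell+4)}\,\mathrm{OPT}\le(1/\mathrm e+4\varepsilon)\,\mathrm{OPT}.$$

Rescaling $\varepsilon$ finishes the proof. ∎

## 5 Implementation details regarding estimation

We replace $g$ by a sample average that is drawn once and used for all $k$ sweeps. The average is itself submodular, so Lemma 4 applies to it unchanged.

We use Hoeffding's inequality [Hoe63]: the average of $K$ independent variables in $[-M,M]$ differs from its mean by more than $tM$ with probability at most $2\exp(-Kt^2/2)$.

**Lemma 5.** *Let $g$ have the form (7) for a random pair $(R,Z)$ that we can sample, and suppose that (5) holds. With $O(k\log n)$ rounds and $\operatorname{poly}(n,k,\ell,1/\varepsilon)$ queries to $f$ and $\mathcal M$, one can find $I\in\mathcal I$ such that $G-\varepsilon\,\mathrm{OPT}\le c\,\mathbb E[g(I)]$, with $c$ as in Lemma 4.*

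*Proof.* Draw $K$ independent pairs $(R_j,Z_j)$, and run the $k$ sweeps on

$$\hat g(S)=\frac1K\sum_{j=1}^K f_{R_j}(S\cap Z_j).$$

This function is submodular and vanishes at $\emptyset$. Each evaluation takes $2K$ parallel queries to $f$.

Let $D=\max_S|\hat g(S)-g(S)|$ and $M=n\,\mathrm{OPT}$. Hoeffding's inequality and a union bound give $\Pr[D>tM]\le\min\{1,\,2^{n+1}\exp(-Kt^2/2)\}$. Integrating over $t$ gives $\mathbb E[D]=O(M\sqrt{n/K})$.

For every choice of samples, $\hat g$ satisfies (5) with $G-(2n\ell+1)D$ in place of $G$. Apply Lemma 4 conditionally on the samples, and use $\hat g(I)\le g(I)+D$:

$$G-(2n\ell+1+c)\,\mathbb E[D]\le c\,\mathbb E[g(I)].$$

A value $K=\operatorname{poly}(n,\ell,1/\varepsilon)$ makes the error at most $\varepsilon\,\mathrm{OPT}$. ∎

*Proof of Theorem 1, parts 2 and 3.* Use Lemma 5 in each iteration of amplify. Then (8) holds with $(1-\varepsilon)\mathrm{OPT}$ in place of $\mathrm{OPT}$, and the same recurrence gives $\mathbb E[F(x_\ell)]\ge(1-1/\mathrm e-5\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ proves part 2.

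For part 3 we use, as [CQ18] does, the fact that $F(x)\le\mathrm{OPT}$ for every convex combination $x$ of independent sets [CCPV11]. Let $\alpha=1-1/\mathrm e-\varepsilon$. By Markov's inequality for $\mathrm{OPT}-F(x)$, a run of part 2 has $F(x)<(\alpha-\varepsilon)\mathrm{OPT}$ with probability at most $1/(1+\varepsilon)$.

Make $O(n/\varepsilon)$ independent runs in parallel. In one more round, estimate $F$ at each output from $\operatorname{poly}(n,1/\varepsilon)$ samples. With probability at least $1-2^{-n}$, some run reaches $(\alpha-\varepsilon)\mathrm{OPT}$ and, by Hoeffding's inequality, every estimate has error at most $\varepsilon\,\mathrm{OPT}$. In that event, let $x$ be the output with the largest estimate $z$. Both $F(x)$ and $z/(1+\varepsilon)$ lie between $(\alpha-3\varepsilon)\mathrm{OPT}$ and $\mathrm{OPT}$. Rescaling $\varepsilon$ proves part 3. ∎

## References

- **[BFNS14]** N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.
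- **[BGSS20]** G. Blelloch, Y. Gu, J. Shun, Y. Sun. Parallelism in randomized incremental algorithms. J. ACM, 2020. arXiv:1810.05303.
- **[BRS19]** E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC 2019. arXiv:1811.03093.
- **[BS18]** E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.
- **[BV14]** A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.
- **[CCPV11]** G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.
- **[CDK21]** Y. Chen, T. Dey, A. Kuhnle. Best of both worlds: practical and theoretically optimal submodular maximization in parallel. NeurIPS 2021. arXiv:2111.07917.
- **[CGQ15]** C. Chekuri, S. Gupta, K. Quanrud. Streaming algorithms for submodular function maximization. ICALP 2015.
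- **[CK15]** A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. Math. Program., 2015.
- **[CQ18]** C. Chekuri, K. Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. arXiv:1811.12568.
- **[DDŁM24]** L. Dhulipala, M. Dinitz, J. Łącki, S. Mitrović. Parallel set cover and hypergraph matching via uniform random sampling. arXiv:2408.13362.
- **[ENV19]** A. Ene, H. L. Nguyen, A. Vladu. Submodular maximization with matroid and packing constraints in parallel. STOC 2019. arXiv:1808.09987.
- **[FLNSZ21]** M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, R. Zenklusen. Streaming submodular maximization under matroid constraints. arXiv:2107.07183.
- **[FNS11]** M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS 2011.
- **[FNW78]** M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. Math. Program. Study, 1978.
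- **[GJS21]** P. Garg, L. Jordan, O. Svensson. Semi-streaming algorithms for submodular matroid intersection. IPCO 2021.
- **[Hoe63]** W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.
- **[HTW20]** C.-C. Huang, T. Thiery, J. Ward. Improved multi-pass streaming algorithms for submodular maximization with matroid constraints. APPROX 2020. arXiv:2102.09679.
- **[NW78]** G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.

## A Preliminaries

A function $f:2^{\mathcal N}\to\mathbb R$ is **submodular** if $f_S(e)\ge f_T(e)$ whenever $S\subseteq T$ and $e\notin T$. It is **monotone** if all these marginal values are nonnegative. Its **multilinear extension** is $F(x)=\mathbb E[f(Y)]$ for $x\in[0,1]^{\mathcal N}$, where $Y$ contains each $e$ independently with probability $x_e$. The function $F$ is affine in $x_e$, with slope $\partial_eF(x)=\mathbb E[f_{Y-e}(e)]$.

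A **matroid** is given by a nonempty family $\mathcal I$ of *independent* sets, closed under subsets, such that all maximal independent subsets of any set $S$ have the same size. These subsets are the **bases** of $S$, and their size is $\operatorname{rank}(S)$. The **span** of $S$ is $\{e:\operatorname{rank}(S+e)=\operatorname{rank}(S)\}$. It has the same rank as $S$ and grows with $S$. A **loop** is an element of $\operatorname{span}(\emptyset)$.

## B Nonnegative functions

This appendix is not needed for Theorem 1. Theorem 3 and Lemmas 4 and 5 do not use monotonicity. We can therefore apply them to the auxiliary functions of [CQ18], which follow the measured greedy method [FNS11].

**Theorem 6.** *Let $f$ be nonnegative and submodular. In $O(\log n/\varepsilon^2)$ rounds one can compute:*

1. *a set $J\in\mathcal I$ with $\mathbb E[f(J)]\ge(1-\varepsilon)(3-2\sqrt2)\mathrm{OPT}$;*
2. *sets $A_1,\dots,A_\ell\in\mathcal I$, with $\ell=O(1/\varepsilon)$, such that $\mathbb E[f(J_1\cup\dots\cup J_\ell)]\ge(1/\mathrm e-\varepsilon)\mathrm{OPT}$ when each $J_i$ keeps the elements of $A_i$ independently with probability $1/\ell$.*

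*Proof.* We use [BFNS14, Lemma 2.2]: if a random set $Y$ contains each element with probability at most $q$, then $\mathbb E[f(Y\cup O)]\ge(1-q)f(O)$ for every fixed set $O$. Let $O$ be optimal.

Given $x\in[0,1]^{\mathcal N}$, $\tau\in(0,1)$ and a set $S$, put $y_e=x_e+\tau(1-x_e)\mathbf 1[e\in S]$ and $g(S)=F(y)-F(x)$. This has the form (7), with $Z=\{e:\theta_e<x_e+\tau(1-x_e)\}$. Moreover, $g_{S-e}(e)=\tau(1-x_e)\partial_eF(y)$.

Suppose that $x_e+\tau(1-x_e)\le q$ for all $e$, and let $T=\{e\in O:\partial_eF(y)>0\}$. The quoted lemma and submodularity give

$$(1-q)\mathrm{OPT}-F(y)\le\sum_{e\in O}(1-y_e)\partial_eF(y)\le\frac1\tau\sum_{e\in T}g_{S-e}(e).$$

So Lemma 5 applies with $G=(1-q)\mathrm{OPT}-F(x)$ and $\ell=1/\tau$.

For part 1, take $x=0$, $q=\tau=\sqrt2-1$ and $k=\lceil2/\varepsilon^2\rceil$. Let $J$ keep each element of the resulting set $I$ independently with probability $\tau$. Then

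$$\mathbb E[f(J)]=\mathbb E[g(I)]\ge(1-O(\varepsilon))\frac{1-\tau}{1+1/\tau}\,\mathrm{OPT}=(1-O(\varepsilon))(3-2\sqrt2)\,\mathrm{OPT}.$$

For part 2, take an integer $\ell=1/\varepsilon\ge4$, $\tau=1/\ell$ and $k=2\ell$. Starting from $x_0=0$, obtain $A_i$ from Lemma 5 with $x=x_{i-1}$, and let $x_i$ be the vector $y$ for $S=A_i$. Then $\phi_i=\mathbb E[F(x_i)]$ equals $\mathbb E[f(J_1\cup\dots\cup J_i)]$.

In iteration $i\le\ell$ we may take $1-q=(1-1/\ell)^i\ge1/4$. Since $\ell\le c\le\ell+4$ and $\phi_{i-1}\ge0$,

$$\phi_i\ge\Big(1-\frac1\ell\Big)\phi_{i-1}+\frac{1-4\varepsilon}{\ell+4}\Big(1-\frac1\ell\Big)^i\mathrm{OPT}.$$

By induction, $\phi_i\ge(1-4\varepsilon)\frac{i}{\ell+4}(1-1/\ell)^i\,\mathrm{OPT}$. Thus $\phi_\ell\ge(1/\mathrm e-O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes both parts. ∎
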